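# Peeling Unbalanced Communities Requires Almost Logarithmically Many Rounds of Polynomial Threshold Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Peng and Zhang showed that large clusters in the stochastic block model (SBM) can be recovered in the presence of arbitrarily many small ones. Deleting the recovered clusters and repeating ("peeling") can then reach clusters far below the original spectral threshold. We ask whether this recursion can be made shallow.

We let each round decide each pair of vertices using polynomial threshold tests of polylogarithmic degree and bit length. With such tests, $O(\log n)$ rounds suffice under the size condition of Mukherjee, Peng and Zhang. We prove that $\Omega(\log n/(\log\log n)^3)$ rounds are necessary. In a single round, even degree and bit length $2^{\Omega((\log n)^{1/3})}$ do not suffice, although the instances are solvable in polynomial time.

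The lower bounds are unconditional, and they bound the probability of success rather than a mean squared error. The proof is a degree-halving lemma for threshold functions under a planted distribution.

## 1 Introduction

The SBM is the standard random model for graph clustering. We study the following dense version. Logarithms are in base 2.

**Definition 1.1 (The model).** The vertex set $[n]$ has a hidden partition into clusters. Each pair is independently an edge with probability $p=(1+\delta)/2$ if it lies inside a cluster, and $q=1/2$ otherwise. We write $Y_e=1$ if $e$ is an edge and $Y_e=-1$ if not.

Mukherjee, Peng and Zhang [MPZ, Theorem 1.2] recover a large cluster whenever the largest one has size at least a constant times $\sqrt n\log n/\delta$. Following Ailon, Chen and Xu [ACX], they delete it and repeat, which recovers all *prominent* clusters [MPZ, Corollary 1.4].

Put $\lambda=2^{14}\log n$. Call a partition with sizes $s_1\ge\dots\ge s_k$ *peelable* if
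$$\delta s_i\ge\lambda\sqrt{s_i+\dots+s_k}\qquad\text{for every } i.$$
The size hypothesis of [MPZ] then holds at every stage, and every cluster is prominent. Two questions arise about how far this result can be improved.

1. *Could a stronger subroutine recover all prominent clusters in one round, or in a few?*
2. *Could a shallow algorithm that does not peel reach the same clusters?*

### 1.1 Our contributions

We give negative answers for algorithms built from polynomial threshold tests. The *weight* $\operatorname{wt}(f)$ of a polynomial is the sum of the absolute values of its coefficients.

**Definition 1.2 (Decisions).** A *test of complexity $D$* asks whether $f(Y)>0$, where $f$ has integer coefficients, degree at most $D$ and weight at most $2^D$. A *decision of complexity $D$* is any Boolean function of at most $D$ such tests.

For polylogarithmic $D$, decisions can compare subgraph counts and entries of matrix powers. They need not be efficiently computable.

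**Definition 1.3 (Peeling scheme).** A scheme with $T$ rounds has size thresholds $t_0>t_1>\dots>t_T=1$, where $t_0>n$. Round $i$ evaluates one decision on the remaining graph for each remaining pair. The choice of decision may depend arbitrarily on $i$, the pair and the remaining vertex set.

The round is *correct* if it rejects all pairs from different clusters and accepts all pairs inside clusters of size at least $t_i$. These clusters are then the components of size at least $t_i$ in the graph of accepted pairs, and they are deleted. The scheme *succeeds* if all rounds are correct.

**Theorem 1.4 (Many rounds are necessary).** *There are constants $c_0,C_0>0$ such that the following holds for large $n$. Let $D$ be an integer with $\log n\le D\le 2^{c_0(\log n)^{1/3}}$, and let $n^{-1/10}\le\delta\le 2^{-C_0\log^2D}$. There is a random partition, peelable with probability $1-o(1)$, on which every peeling scheme of complexity $D$ with success probability at least $2/3$ has*
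$$T\ge c_0\,\frac{\log n}{\log^3D}.$$

**Theorem 1.5 (Logarithmically many rounds suffice).** *For every $\delta\in(0,1)$ there is a polynomial-time peeling scheme of complexity $O(\log^2n)$, with $\lceil\log(n+1)\rceil$ rounds, that succeeds with probability $1-o(1)$ on every peelable partition.*

Thus, for $\delta=n^{-1/10}$ and $D=\log^b n$ with any fixed $b>2$, the optimal number of rounds is $(\log n)^{1-o(1)}$. The lower bound covers randomized schemes by fixing their coins.

**Beyond peeling.** The hard partition consists of *levels* of clusters of decreasing size. The next results assume nothing about size thresholds or deletions.

**Theorem 1.6 (One decision).** *In the instance of Theorem 1.4, condition two fixed vertices to lie in the last level. Let $\mathbb P$ and $\mathbb Q$ be the laws of the graph when they lie in the same cluster and in different clusters, respectively. The acceptance probabilities of any decision of complexity $D$ under $\mathbb P$ and $\mathbb Q$ differ by at most $2D^{-4}$.*

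Consider also layered networks of unlimited width. Each gate outputs the sign of a real polynomial $g$ in $Y$ and the outputs of earlier layers. Each $g$ has degree at most $D'$ and weight at most $2^{D'}$, where $D'\ge\log n$. Call a run *separated* if $1\le|g|\le D'$ at every gate.

**Corollary 1.7.** *Take $D=\lfloor2^{c_0(\log n)^{1/3}}\rfloor$. Suppose that under each of $\mathbb P$ and $\mathbb Q$, with probability at least $2/3$, a network has a separated run and names the distribution correctly. Then its depth is $\Omega((\log n)^{1/3}/\log D')$.*

### 1.2 Our techniques

**Degree halving.** Each level occupies all but an $\varepsilon$ fraction of the vertices left by earlier levels. Its clusters are only slightly above the spectral threshold. We expose one level and substitute the exposed values into the polynomial. A term survives only if all its vertices lie deeper, which makes high-degree terms small. Discarding them halves a suitable notion of degree, so $O(\log D)$ levels leave a constant.

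**Preserving the sign.** A small error in mean square need not preserve a sign. A Boolean polynomial of degree much larger than $\log n$ can get almost all of its second moment from very rare inputs. We show that a random restriction of the edges removes this problem (Lemma 2.4). The restriction strengthens the signal on the remaining edges, and we pay for this by choosing $\varepsilon$ smaller.

### 1.3 Other related work

Peeling is due to [ACX]. Zurek and Chen [ZC] gave a gap-free semidefinite subroutine, and Mukherjee and Zhang [MZ] recovered large clusters by matrix powering. We know of no earlier lower bound on the number of rounds. Theorem 1.5 adapts the projection method of [Vu, MPZ] and serves to show that our lower bound is nearly tight.

The usual low-degree lower bounds control first and second moments [SW, Wein], which does not by itself rule out thresholding. Recent examples where efficient algorithms beat low-degree polynomials [BHJK, JV, Mao] are also stated through moments. Lower bounds for threshold tests against a Gaussian null were proved in [DKLP]; see also [HKK+]. Here both hypotheses are Boolean block models.

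Our polynomial basis comes from Carpentier, Giancola, Giraud and Verzelen [CGGV], who use it below the spectral threshold. The induction follows the pattern of Håstad's switching lemma [Hås]. Lemma 2.4 is a Boolean, bounded-weight counterpart of Gaussian results of Kane [Kan] and Kelley and Meka [KM].

The dimension count in Lemma 2.2 is in the tradition of [Smo, ABFR]. We recall the idea of comparing the degree filtration with its multiples from a 2026 OpenAI preprint on the Gotsman–Linial conjecture. That attribution is from memory, and we use no result from the preprint.

**Layout of the paper.** Section 2 proves the restriction lemma. Section 3 proves the lower bounds, Section 4 gives the algorithm, and Section 5 discusses what remains open.

## 2 Preliminary Notations and Tools

Polynomials in signs are taken to be multilinear. For a set $\beta$ of coordinates, $Y^\beta$ is their product and $\partial_\beta$ is the corresponding partial derivative. The letter $C$ denotes absolute constants. If $Z$ has independent coordinates with means $X_e$, Taylor expansion at $X$ gives
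$$\mathbb E f(Z)^2=\sum_\beta\partial_\beta f(X)^2\prod_{e\in\beta}\operatorname{Var}Z_e.\tag{1}$$

**Theorem 2.1 (Hypercontractivity [O'D, Chapter 10]).** *Consider independent signs, each taking each value with probability at least $1/4$. Let $\hat F(R)$ be the coefficients of $F$ in the orthonormal product basis. For $0<\gamma<1/4$,*
$$\sum_R\gamma^{|R|}\hat F(R)^2\le\|F\|_{1+4\gamma}^2.$$
*If $\deg F\le d$, then also $\|F\|_2\le C^d\|F\|_1$.*

**Lemma 2.2.** *Let $H$ be a complex polynomial of degree at most $d$ with no zero on $\{\pm1\}^N$, and let $\omega=H/\overline H$. Under the uniform measure, $\sum_R\sqrt{|R|}\,|\hat\omega(R)|^2\le4d$.*

*Proof.* Let $V_k$ be the space of polynomials of degree at most $k$, with $V_k=0$ for $k<0$. Consider the map on $V_k$ that multiplies by $\omega$ and projects onto $V_k^\perp$. It has operator norm at most 1, and it vanishes on the subspace $\overline HV_{k-d}$. Its squared Frobenius norm is at most its rank, so
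$$\sum_{|S|\le k<|S'|}|\hat\omega(S\triangle S')|^2\le\dim V_k-\dim V_{k-d}.$$
Summing over $k$ gives
$$\sum_{S,S'}|\hat\omega(S\triangle S')|^2\,(|S'|-|S|)_+\le d\,2^N.$$
For fixed $R=S\triangle S'$ and uniform $S$, the difference $|S'|-|S|$ is a sum of $|R|$ independent uniform signs. Its positive part has mean at least $\sqrt{|R|}/4$. ∎

**Lemma 2.3.** *Let $F$ have degree at most $d$ and values in $[1,e^B]$, where $d,B\ge1$. Let $(x_e,x'_e)$ be independent exchangeable pairs of signs. Suppose that $\Pr(x_e\ne x_e')\le\sigma\le1/4$, and that $(1,1)$ and $(-1,-1)$ each have probability at least $1/4$. Then*
$$\mathbb E\left(\frac{F(x)-F(x')}{F(x)+F(x')}\right)^2\le72Bd\sqrt\sigma.$$

*Proof.* Each pair is an equal mixture of two types. In the first, $x_e=x_e'$. In the second, $x_e$ is uniform and is flipped with probability $\eta_e\le2\sigma$. Condition on the types and on the values of the first type.

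For $t>0$ put $\omega_t=(F+it)/(F-it)$. Lemma 2.2 gives
$$\mathbb E|\omega_t(x)-\omega_t(x')|^2=2\sum_R|\hat\omega_t(R)|^2\Big(1-\prod_{e\in R}(1-2\eta_e)\Big)\le16d\sqrt\sigma,$$
because the bracket is at most $\min(1,4\sigma|R|)\le2\sqrt{\sigma|R|}$.

Write $F=F(x)$ and $F'=F(x')$. Some $t\in\{1,e,\dots,e^{\lfloor B\rfloor}\}$ satisfies $t\le\min(F,F')\le et$. For this $t$,
$$|\omega_t(x)-\omega_t(x')|=\frac{2t|F-F'|}{\sqrt{F^2+t^2}\sqrt{F'^2+t^2}}\ge\frac23\cdot\frac{|F-F'|}{F+F'}.$$
Square and sum over the at most $2B$ values of $t$. ∎

**Thinning.** Independent signs $Y_e$ with means $X_e$, where $|X_e|\le\rho/2$, can be generated as follows. Keep each coordinate independently with probability $\rho$. A kept coordinate is a sign with mean $X_e/\rho$, and any other coordinate is uniform.

A *$\rho$-thinning* reveals the kept set and the values outside it. The law of what is revealed does not depend on $X$.

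**Lemma 2.4 (Restriction lemma).** *For $F$ as in Lemma 2.3 and $\rho\le1/4$,*
$$\Pr\Big(F(Y)<\tfrac12\,\mathbb E[F(Y)\mid\text{the }\rho\text{-thinning}]\Big)\le Cd^{3/2}B^{1/2}\rho^{1/4}.$$

*Proof.* Give the coordinates independent uniform times in $[0,1]$, and keep those with time at most $\rho$. Put $\gamma=1/(8d)$ and $\sigma_m=\rho(1-\gamma)^m$. Let $I_m$ be the set of coordinates with time at most $\sigma_m$.

Let $F_m$ be the average of $F$ over the coordinates in $I_m$, under their kept law, with all other values fixed. Then $F_0$ is the conditional expectation in the statement, and almost surely $F_m=F(Y)$ for large $m$. Put $y_m=F_{m+1}/F_m$. Obtain $y_m'$ by resampling the values in $J=I_m\setminus I_{m+1}$.

First condition on $I_m$ and the values outside it. Let $G$ be the restricted polynomial divided by $F_m$, so that $\|G\|_1=1$. The set $J$ contains each element of $I_m$ independently with probability $\gamma$, and $y_m=\mathbb E[G\mid Y_J]$. Theorem 2.1 and Hölder's inequality give
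$$\mathbb Ey_m^2=\sum_R\gamma^{|R|}\hat G(R)^2\le\|G\|_{1+4\gamma}^2\le\|G\|_2^{2/d}\le C.$$

Next condition only on $I_{m+1}$. Then $F_{m+1}$ is a fixed polynomial in the other coordinates, with degree at most $d$ and values in $[1,e^B]$. Each of these coordinates is independently resampled with probability at most $\sigma_m$. With probability at least $1-\rho$ it is uniform and left unchanged. So Lemma 2.3 applies with $\sigma=\sigma_m$.

Given $I_m$, $J$ and the values outside $I_m$, the variables $y_m,y_m'$ are independent with mean 1. By Jensen and Cauchy–Schwarz,
$$\mathbb E|y_m-1|\le\mathbb E|y_m-y_m'|\le\|y_m+y_m'\|_2\left\|\frac{y_m-y_m'}{y_m+y_m'}\right\|_2\le C\sqrt{Bd}\,\sigma_m^{1/4}.$$
These bounds sum to at most $Cd^{3/2}B^{1/2}\rho^{1/4}$. If $\sum_m|y_m-1|\le1/2$, then $F(Y)/F_0=\prod_my_m\ge1/2$. Markov's inequality completes the proof. ∎

## 3 The lower bound in the SBM

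### 3.1 The hard instance

Throughout this section $n$, and hence $D$, is large. Set
$$K=D^7,\qquad\rho=K^{-50},\qquad h=\lfloor2\log D\rfloor+1,\qquad a=101h,\qquad\varepsilon=\rho^a.$$
Then $\log(1/\varepsilon)=\Theta(\log^2D)$. Choose $C_0$ so that $\delta\le\varepsilon$.

Let $n_j=\varepsilon^jn$, and let $L$ be the largest integer with $n_L\ge\sqrt n$. For small enough $c_0$,
$$\left\lfloor\frac{L+1}{h+1}\right\rfloor\ge\max\left\{1,\ c_0\frac{\log n}{\log^3D}\right\}.\tag{2}$$

Each vertex $x$ independently draws a *level* in $\{0,\dots,L\}$, with $\Pr(\text{level}\ge j)=\varepsilon^j$. At level $j$ it draws a label $z_x$ uniformly from $\lceil\delta\sqrt{n_j}/(2\lambda)\rceil$ labels reserved for that level. The clusters are the label classes. Let $U_j$ be the set of vertices of level at least $j$.

A cluster of level $j$ has expected size
$$\bar s_j=(2+o(1))\lambda\sqrt{n_j}/\delta.$$
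Let $\mathcal E$ be the event that all cluster sizes and all $|U_j|$ are within a factor $1\pm n^{-1/10}$ of their means. All these means exceed $n^{1/4}$. By Chernoff bounds, $\mathcal E$ fails with probability $\exp(-n^{\Omega(1)})$, even if two labels are fixed.

On $\mathcal E$, every cluster no larger than a given level-$j$ cluster lies in $U_j$. Hence the partition is peelable.

Let $\mathcal O_j$ consist of $U_j$, the labels outside it, and all $Y_e$ with $e\not\subseteq U_j$. All our lower bounds follow from the next statement.

**Proposition 3.1.** *Fix $j\le L-h$ and two vertices $u,v$. Choose a decision of complexity $D$ as an arbitrary function of $\mathcal O_j$. There is a number $p_*$ such that, for all values of $z_u,z_v$ with levels at least $j+h$,*
$$\big|\Pr(\text{accept}\mid z_u,z_v)-p_*\big|\le D^{-4}.$$

### 3.2 The analysis of one level

Call $u,v$ the *roots*, and fix their labels. Let $\pi_j$ be the law of a label conditioned on having level at least $j$. Its largest atom $\tau$ is at most $2\lambda/(\delta\sqrt{n_j})$.

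A *state* $(U,j,\theta)$ is the following model on a set $U$ containing the roots. The other labels are independent with law $\pi_j$. Given the labels, the $Y_{xy}$ are independent signs with means $X_{xy}=\theta\,\mathbf 1[z_x=z_y]$.

The state is *admissible* if $|U|\le2n_j$ and $\theta\le\delta\rho^{-2h}$. In that case
$$\theta\le\rho/2,\qquad\theta\tau\sqrt{|U|}\le3\lambda K^{100h}\le K^a.\tag{3}$$

**A centered basis.** View a set $\alpha$ of pairs as a graph without isolated vertices, with vertex set $V(\alpha)$. Let $\nu(\alpha)$ count its non-root vertices. Define its *cost* by
$$\kappa(\alpha)=|\alpha|+a\,\nu(\alpha).$$
The cost of a polynomial is the largest cost of its monomials. Put
$$\phi_\alpha=\prod_{\text{components }\gamma\text{ of }\alpha}(Y^\gamma-m_\gamma),$$
where $m_\gamma=0$ if $\gamma$ contains a root and $m_\gamma=\mathbb EY^\gamma$ otherwise.

The $\phi_\alpha$ with $\kappa(\alpha)\le d$ form a basis of the polynomials of cost at most $d$. *This basis does not depend on the labels of the roots.*

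In the next two lemmas the state is admissible, $1\le d\le D^2$, and $f=\sum_\alpha c_\alpha\phi_\alpha$ has cost at most $d$. Write $\mathbf c=(c_\alpha)$. Let $f_m$ and $\mathbf c_m$ be the parts with $\kappa(\alpha)=m$, and let $\mathbf c_{>\ell}$ be the part with $\kappa(\alpha)>\ell$.

For a nonnegative function $w$ on labels, let $w^\beta$ be the product of $w(z_x)$ over the non-root vertices of $\beta$. We assume that $\mu=\mathbb E_{\pi_j}w$ lies in $[1,2]$.

**Lemma 3.2.** *For $0\le t\le m\le d$,*
$$\mathbb E\sum_{\kappa(\beta)=t}w^\beta\,\partial_\beta f_m(X)^2\le\mu^tK^{3(m-t)}\|\mathbf c_m\|^2.$$

*Proof.* Put $r=m-t$ and $N=|U|$. Expanding the square gives terms indexed by $\alpha,\alpha'$ of cost $m$ and $\beta\subseteq\alpha\cap\alpha'$ of cost $t$. For one such term, set
$$R=(V(\alpha)\cap V(\alpha'))\cup\{u,v\},\qquad b=|V(\alpha)\setminus R|,\qquad b'=|V(\alpha')\setminus R|.$$
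Since $V(\beta)\subseteq R$, we have $ab\le r$ and $ab'\le r$.

Given the labels $z_R$, the factor $w^\beta$ is fixed, and $\partial_\beta\phi_\alpha(X)$ and $\partial_\beta\phi_{\alpha'}(X)$ are independent. We claim that
$$\big|\mathbb E[\partial_\beta\phi_\alpha(X)\mid z_R]\big|\le(\theta\tau)^b.\tag{4}$$

The expectation factors over the components $\gamma$ of $\alpha$. A component that misses $R$ contributes zero, because it is centered.

Suppose $\gamma$ meets $R$ and has $b_\gamma$ vertices outside it. A forest of $b_\gamma$ edges of $\gamma\setminus\beta$ joins these vertices to $R$. If $X^{\gamma\setminus\beta}\ne0$, their labels are determined by $z_R$. Hence
$$0\le\mathbb E[X^{\gamma\setminus\beta}\mid z_R]\le(\theta\tau)^{b_\gamma}.$$
If $\gamma$ has no edge in $\beta$, we subtract $m_\gamma$, which lies in the same interval. This proves (4).

By (3) and (4), the absolute value of our term is at most
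$$\mu^tK^{2r}|c_\alpha c_{\alpha'}|N^{-(b+b')/2}\le\tfrac12\mu^tK^{2r}\big(c_\alpha^2N^{-b'}+c_{\alpha'}^2N^{-b}\big).$$
By symmetry, it remains to show that $\sum_{\beta,\alpha'}N^{-b'}\le K^r$ for fixed $\alpha$.

The graph $\beta$ arises by deleting at most $r$ edges, in at most $(d+1)^r$ ways. For each $b'\le r$ there are at most $N^{b'}$ choices of new vertices. Then $\alpha'$ arises from $\beta$ by adding at most $r$ edges among at most $2d+2$ vertices. So the sum is at most
$$(r+1)(d+1)^r(2d+2)^{2r}\le\big(8(d+1)^3\big)^r\le K^r.\qquad∎$$

**Lemma 3.3.**

1. *We have $\mathbb E\sum_\beta w^\beta\partial_\beta f(X)^2\le K^{4d}\|\mathbf c\|^2$. In particular, $\mathbb Ef(Y)^2\le K^{4d}\|\mathbf c\|^2$.*
2. *For every $\ell$, $\ \|\mathbf c_{>\ell}\|^2\le K^{7d}\,\mathbb E\sum_{\kappa(\beta)>\ell}\partial_\beta f(X)^2$.*
3. *With probability at least $1-1/K$ over the labels, $\mathbb E[f(Y)^2\mid z]\ge K^{-7d}\|\mathbf c\|^2$.*

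*Proof.* Lemma 3.2 and the triangle inequality bound the sum in part 1 by $(d+1)^22^dK^{3d}\|\mathbf c\|^2\le K^{4d}\|\mathbf c\|^2$. Taking $w=1$ and using (1) gives the bound on $\mathbb Ef^2$.

For the other parts, assume $\mathbf c_{>\ell}\ne0$ and choose $t>\ell$ maximizing $K^{3t}\|\mathbf c_t\|$. The vector $(\partial_\beta f(X))_{\kappa(\beta)=t}$ equals $\mathbf c_t$ plus contributions from the $f_m$ with $m>t$. By Lemma 3.2 with $w=1$, these contributions have total expected norm at most
$$\sum_{r\ge1}K^{3r/2}K^{-3r}\|\mathbf c_t\|\le2K^{-3/2}\|\mathbf c_t\|.$$
So with probability at least $1-1/K$,
$$\sum_{\kappa(\beta)>\ell}\partial_\beta f(X)^2\ge\frac{\|\mathbf c_t\|^2}4\ge\frac{K^{-6d}\|\mathbf c_{>\ell}\|^2}{4(d+1)}\ge2^dK^{-7d}\|\mathbf c_{>\ell}\|^2.$$
Taking expectations gives part 2. Part 3 follows from the case $\ell=-1$ and (1), since every conditional variance is at least $1/2$. ∎

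**Exposing a level halves the cost.** We use two operations on states.

- A $\rho$-thinning reveals nothing about the labels. The kept variables follow the state $(U,j,\theta/\rho)$.
- Suppose that $j<L$ and both roots have level greater than $j$. *Exposing level $j$* reveals the set $S\subseteq U$ of deeper vertices, the labels outside $S$, and all $Y_e$ with $e\not\subseteq S$. The remaining variables follow the state $(S,j+1,\theta)$.

In both cases the law of what is revealed does not depend on the root labels. For exposure, this is because pairs between $S$ and $U\setminus S$ have mean zero.

We always substitute revealed values into the polynomial. It then becomes a polynomial on the new state that ignores the revealed pairs.

**Lemma 3.4 (Halving).** *Let $f$ be as above. Expose level $j$ and then apply a $\rho$-thinning, obtaining a polynomial $g$. Expand $g$ in the basis of the new state, and let $g^{\rm hi}$ be the part with $\kappa(\alpha)>d/2$. Then*
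$$\mathbb E\big[g^{\rm hi}(Y)^2\,\mathbf 1[\text{the new state is admissible}]\big]\le K^{-9d}\|\mathbf c\|^2.$$

*Proof.* Let $\tilde X_e$ equal $X_e/\rho$ on kept pairs inside $S$, and the revealed value on all other pairs. Given the labels, these variables are independent, lie in $[-1,1]$, and have means $X_e$.

A set $\beta$ inside $S$ is kept with probability $\rho^{|\beta|}$. In that case $\partial_\beta g(X/\rho)=\partial_\beta f(\tilde X)$, which does not involve the coordinates in $\beta$. For any other $\beta$ we have $\partial_\beta g=0$. Applying (1) to $\partial_\beta f$ gives
$$\mathbb E\sum_{\kappa(\beta)>d/2}\partial_\beta g(X/\rho)^2\le\mathbb E\sum_\alpha\partial_\alpha f(X)^2\sum_{\substack{\beta\subseteq\alpha,\ V(\beta)\subseteq S\\ \kappa(\beta)>d/2}}\rho^{|\beta|}.\tag{5}$$

Let $w=1$ on labels of level $j$ and $w=1/\varepsilon$ on deeper labels, so that $\mu=2-\varepsilon$. Every $\beta$ in the inner sum satisfies $w^\alpha\ge\varepsilon^{-\nu(\beta)}$. Since $\varepsilon=\rho^a$,
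$$\rho^{|\beta|}\le\rho^{\kappa(\beta)}w^\alpha\le\rho^{d/2}w^\alpha.$$
There are at most $2^d$ such $\beta$. By Lemma 3.3(1), the right side of (5) is at most $2^d\rho^{d/2}K^{4d}\|\mathbf c\|^2$.

In an admissible new state, parts 1 and 2 of Lemma 3.3 bound the conditional second moment of $g^{\rm hi}$. It is at most $K^{11d}$ times the conditional mean of the sum on the left of (5). Finally, $2^dK^{15d}\rho^{d/2}\le K^{-9d}$. ∎

### 3.3 Proofs of the lower bounds

**Proof of Proposition 3.1.** Reveal $\mathcal O_j$, which leaves the state $(U_j,j,\delta)$. Perform $h$ steps, each consisting of a $\rho$-thinning, the exposure of one level, and another $\rho$-thinning. Call everything revealed the *history*. Its law does not depend on the root labels, and on $\mathcal E$ all states are admissible.

Consider one test $f_*>0$ of the decision, with outcome $\xi\in\{\pm1\}$. We construct polynomials $f^{(i)}$, determined by the history after $i$ steps, of cost at most $d_i=\lfloor D^2/2^i\rfloor$. With high probability they will satisfy
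$$\xi f^{(i)}(Y)\ge1.\tag{6}$$

Start with $f^{(0)}=2f_*-1$, with the values in $\mathcal O_j$ substituted. It satisfies (6) because $f_*$ is integer-valued. Its cost is at most $D+2aD\le D^2$.

Given $f^{(i)}$, put $d=d_i$, which is at least 1 for $i<h$. Let $f$ be its restriction after the first thinning, with coefficient vector $\mathbf c$ in the basis of that state. Obtain $g$ and $g^{\rm hi}$ from $f$ as in Lemma 3.4, and set
$$f^{(i+1)}=2(g-g^{\rm hi}).$$

We first bound the weights. Substitution does not increase weight. Since $|m_\gamma|\le1$, each change between the monomial and centered bases multiplies the sum of absolute coefficients by at most $2^d$. Hence $\operatorname{wt}(f^{(i+1)})\le2\cdot4^d\operatorname{wt}(f^{(i)})$, and all weights are $2^{O(D^2)}$.

For each of the following inequalities, the probability that it fails while the states involved are admissible is at most $1/K$.

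1. $1+f(Y)^2\ge\frac12\mathbb E[f(Y)^2\mid z]$, where the expectation is in the state after the first thinning. Apply Lemma 2.4, given the labels, to $1+(f^{(i)})^2$. Its degree and $B$ are both $O(D^2)$.
2. $\mathbb E[f(Y)^2\mid z]\ge K^{-7d}\|\mathbf c\|^2$. This is Lemma 3.3(3).
3. $g^{\rm hi}(Y)^2\le\frac1{16}K^{-7d}\|\mathbf c\|^2$. This follows from Lemma 3.4 and Markov's inequality.

Suppose that (6) and all three inequalities hold. The values $f^{(i)}(Y)$, $f(Y)$ and $g(Y)$ are equal, and $f(Y)^2\ge1$. The first two inequalities give $f(Y)^2\ge\frac14K^{-7d}\|\mathbf c\|^2$. The third then gives $|g^{\rm hi}(Y)|\le|f(Y)|/2$, so (6) holds for $i+1$.

Since $d_h=0$, the polynomial $f^{(h)}$ is a constant determined by the history. The same history serves all tests in the decision. So the decision equals a fixed function of the history, except with probability
$$3hD/K+\exp(-n^{\Omega(1)})\le D^{-4}.$$
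Neither this function nor the law of the history depends on the root labels. Take $p_*$ to be the probability that the function accepts. ∎

**Proof of Theorem 1.6.** By (2), $L\ge h$. Apply Proposition 3.1 with $j=0$, and average over equal and over distinct labels of level $L$. ∎

**Proof of Theorem 1.4.** Consider the intervals $[\bar s_{j+h}/2,\,2\bar s_j]$, where $j\le L-h$ runs over multiples of $h+1$. They are disjoint, lie in $(1,n]$, and number $\lfloor(L+1)/(h+1)\rfloor$.

Suppose that $T<c_0\log n/\log^3D$. By (2), one of the intervals contains no size threshold. So for some $i$ and $j$,
$$t_i<\bar s_{j+h}/2\qquad\text{and}\qquad2\bar s_j<t_{i-1}.$$

Let $U^*$ consist of $U_j$ and all clusters of earlier levels with size less than $t_{i-1}$. This set is determined by $\mathcal O_j$. For $u,v\in U^*$, let $\mathcal T_{uv}$ be the decision that round $i$ uses on the vertex set $U^*$.

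Let $\mathcal A$ be the event that $\mathcal E$ holds and the scheme succeeds, so $\Pr(\mathcal A)\ge2/3-o(1)$. On $\mathcal A$, round $i$ receives exactly $U^*$, and $\mathcal T_{uv}$ is correct for every pair in level $j+h$.

Choose a uniformly random pair $u,v$. Condition on both vertices having level $j+h$, first with equal labels and then with distinct labels. In both cases the pair remains uniform. By Proposition 3.1, the two acceptance probabilities of $\mathcal T_{uv}$ differ by at most $2D^{-4}$.

On the other hand, each conditioning reweights the instance by the number of pairs of the specified kind divided by its mean. This ratio is $1+o(1)$ on $\mathcal E$. So $\mathcal A$ has probability at least $2/3-o(1)$ under each conditioning. The acceptance probabilities therefore differ by at least $1/3-o(1)$, a contradiction. ∎

**Proof of Corollary 1.7.** For $|x|\le2D'$ define the polynomial
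$$\chi(x)=2\Pr\Big(\operatorname{Bin}\big(r,\tfrac12+\tfrac{x}{4D'}\big)>r/2\Big)-1.$$
It takes values in $[-1,1]$ on this range. By Hoeffding's inequality, some $r=O(D'^3)$ puts it within $8^{-D'}$ of $\operatorname{sign}x$ whenever $|x|\ge1/2$.

Replace every sign in the network by $\chi$. On a separated run, induction over the layers shows that each gate polynomial changes by at most $D'2^{D'}8^{-D'}\le1/2$.

At depth $T$ we obtain a polynomial in $Y$ whose degree and log-weight are $(D')^{O(T)}$. On separated runs it is within $1/2$ of the output. Multiply it by twice its number of monomials and round the coefficients. This gives a test of complexity $(D')^{O(T)}$ that agrees with the network on separated runs. Its advantage is at least $1/3$, so by Theorem 1.6 its complexity exceeds $D$. ∎

## 4 A nearly matching algorithm

We use two standard consequences of Hoeffding's inequality and a net argument [Ver, Chapter 4]. Both concern independent centered entries bounded by 2. A symmetric $m\times m$ matrix of such entries has norm at most $C\sqrt m$, except with probability $e^{-m}$. A fixed rank-$k$ projection of a vector of such entries has norm at most $C\sqrt{k+t}$, except with probability $e^{-t}$.

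Let $r=\lceil128\ln n\rceil$. For $x\in[-1,3]$ define the polynomial
$$\psi(x)=\Pr\big(\operatorname{Bin}(r,(x+1)/4)\ge3r/8\big).$$
It takes values in $[0,1]$. By Hoeffding's inequality it is at most $1/n$ on $[-1,1/4]$ and at least $1-1/n$ on $[3/4,3]$. Its derivative is $r/4$ times a binomial point probability at $\lceil3r/8\rceil-1$, so it is $O(\sqrt{\log n})$.

**Algorithm 1 (One round).** Use $T=\lceil\log(n+1)\rceil$ and $t_i=2^{T-i}$. In round $i$, let $s=t_i$ and let $U$ be the remaining vertex set. If $|U|<s$, reject all pairs. Otherwise, for each pair $u,v\in U$:

1. Let $M$ be the matrix $(Y_{xy})$ on $U'=U\setminus\{u,v\}$, with zero diagonal, divided by $\delta s$.
2. Let $Y_u,Y_v\in\{\pm1\}^{U'}$ be the rows of $u$ and $v$.
3. Accept if $\langle\psi(M)Y_u,\psi(M)Y_v\rangle/(\delta^2s)>1/2$.

**Proof of Theorem 1.5.** It suffices to analyze each round on the deterministic set $U$ formed by the clusters of size less than $2s$. Put $m=|U|$. If $m<s$, rejecting everything is correct. Otherwise peelability gives $2\delta s\ge\lambda\sqrt m$, and hence
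$$\delta^2s\ge\frac{\lambda^2m}{4s}\ge\frac{\lambda^2}4.\tag{7}$$

Fix $u,v$. The following estimates hold with probability $1-O(n^{-4})$.

Write $M=M_0+E$, where $M_0$ has entries $1/s$ within clusters and zero elsewhere. Then $\|E\|=O(1/\lambda)$, so the spectrum of $M$ lies in $[-1,3]$.

Let $X_u=\mathbb EY_u$, and let $\mu_us$ be the number of vertices of $U'$ in the cluster of $u$. Then $M_0X_u=\mu_uX_u$ and $\|X_u\|^2=\delta^2s\mu_u$, with $\mu_u\le2$. The spectral theorem and the derivative bound give
$$\|\psi(M)X_u-\psi(\mu_u)X_u\|\le O(\sqrt{\log n})\,\|(M-\mu_u)X_u\|=o(\delta\sqrt s).$$

By Weyl's inequality, $M$ has at most $8m/s$ eigenvalues above $1/4$. The vector $Y_u-X_u$ is independent of $M$. Projecting onto the corresponding eigenvectors and using (7),
$$\|\psi(M)(Y_u-X_u)\|\le C\sqrt{m/s+\log n}=o(\delta\sqrt s).$$

The same bounds hold for $v$. Thus the statistic in step 3 equals
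$$\psi(\mu_u)^2\mu_u\cdot\mathbf 1[u,v\text{ share a cluster}]+o(1).$$
It is $o(1)$ for pairs from different clusters, and at least $1-o(1)$ inside clusters of size at least $s$. A union bound over pairs and rounds proves correctness.

The statistic is computable in polynomial time, and it is a polynomial of degree $O(\log n)$. Replacing $\delta s$ by the nearest integer in steps 1 and 3 changes the scales by a factor $1+O(1/\lambda)$, which preserves the estimates. Clearing denominators then gives integer coefficients and weight $n^{O(\log n)}$. So the complexity is $O(\log^2n)$. ∎

## 5 Conclusion

For subroutines built from polynomial threshold tests of polylogarithmic complexity, recovering all prominent clusters can require almost logarithmically many rounds, and logarithmically many suffice. The result has three limitations.

1. The bounds differ by a factor $(\log\log n)^3$. We also do not know whether a single decision needs complexity $n^{\Omega(1)}$.
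2. The bound on the weights enters through $B$ in Lemma 2.3. A version of that lemma without $B$ would extend the result to arbitrary real coefficients.
3. Theorem 1.4 concerns schemes with prescribed size thresholds, and Corollary 1.7 requires separated runs. Neither covers arbitrary polynomial-time subroutines, such as convex programs.
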